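# The Price of Staying in the Valley in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent finds a stationary point in the valley where it starts, meaning the path component of $\{f\le f(x_0)\}$ that contains $x_0$. The trapping algorithms that beat it in the plane give no such guarantee. We determine what the guarantee costs. Let $f:\mathbb R^2\to\mathbb R$ be $L$-smooth with initial gap $\Delta$, and put $q=\sqrt{\Delta L}/\varepsilon$. With values and gradients, a deterministic algorithm finds an $\varepsilon$-stationary point in the valley after

$$O(q^{4/3})$$

queries, and every randomized algorithm needs $\Omega(q^{4/3}/\log^2q)$. Without the restriction, $O(q)$ queries suffice. With gradients alone, we give a randomized algorithm using $O(q^{3/2}\log^{1/3}q)$ queries. Both algorithms return a path through the valley. Using such paths as cuts, we find an $\varepsilon$-stationary point of a nonconvex–nonconcave min–max problem on a square with $\widetilde O(\varepsilon^{-4/5})$ value-and-gradient queries, below the $\varepsilon^{-1}$ cost of planar Brouwer fixed points.

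## 1 Introduction

Must an algorithm that outruns gradient descent jump over the hills around it? A gradient step of size $1/L$ decreases $f$ along its whole length. Gradient descent therefore supplies more than a small gradient: its output is joined to $x_0$ by a path that never rises above $f(x_0)$. It pays $O(q^2)$ queries, where

$$q:=\frac{\sqrt{\Delta L}}{\varepsilon}.\tag{1.1}$$

Faster planar methods are known. Gradient-flow trapping uses $O(q)$ function values (Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2025). Randomized line integrals give exponent $4/3$ with gradients alone (Li; Zhou, Sugiyama and Suzuki, 2026). These methods move their anchor to a low point on a distant cut without examining what lies between. Their output may belong to a different valley.

We ask how much of the speedup survives when that is forbidden. The upper bounds rest on one observation:

> *height already lost pays for a coarser map.*

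Normalize $L=\varepsilon=1$, and suppose the current point lies a height $D$ below $f(x_0)$. Barriers much smaller than $D$ are harmless. A lattice of spacing $\sqrt D$ therefore maps the safely reachable part of a square of side $\sigma$, at cost $\sigma^2/D$. To descend by a further amount of order $\sigma$, we need values accurate to order $\sigma$, but only on the boundary of the square. These cost $\sigma^{1/2}$ value queries or $\sigma^{2/3}$ gradient queries. Doubling $D$ thus costs

$$\frac D\sigma\Big(\frac{\sigma^2}{D}+\sigma^{1/2}\Big)\qquad\text{or}\qquad\frac D\sigma\Big(\frac{\sigma^2}{D}+\sigma^{2/3}\Big).\tag{1.2}$$

The minima have orders $D^{2/3}$ and $D^{3/4}$, and $D\le q^2$.

Our main result is that the first balance is optimal. With values and gradients, the complexity of valley search is $\widetilde\Theta(q^{4/3})$ for deterministic and randomized algorithms alike (Theorems 4.1 and 5.1). The second balance shows that randomization beats gradient descent without function values and without changing valleys. Randomness is necessary for this, since deterministic gradient-only methods need $\Omega(q^2)$ queries even for an unrestricted stationary point (Chewi et al., 2023).

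The returned paths have a further use. A descending and an ascending path from the same place cut off a corner of a square. Randomly chosen cuts of this kind locate an $\varepsilon$-fixed point of gradient descent–ascent in $\widetilde O(\varepsilon^{-4/5})$ queries (Theorem 6.1).

**Relation to low-dimensional stationarity.** Several ingredients are borrowed. The choice between descending to a boundary and being trapped inside it appears in Zhou, Sugiyama and Suzuki (2026). Ou et al. (2027, Section 2.2) use components of low lattice vertices to enclose a basin. Hidden channels go back to Vavasis (1993), and Bubeck and Mikulincer (2020) randomized them with the unpredictable walks of Benjamini et al. (1998) and Häggström and Mossel (1998). Chains of shallow channels drive the higher-dimensional lower bounds of Ou et al. (2027) and Zhou, Liu and Suzuki (2026). All of these optimization results accept any stationary point. Our lower bound must also hide connectivity, which it does with parallel lanes blocked at random positions.

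**Relation to fixed points.** General Lipschitz fixed points in the plane cost $\Theta(1/\varepsilon)$ deterministic queries (Hirsch et al., 1989). In the discrete formulation, randomization does not change the exponent (Chen and Teng, 2007). For planar min–max, Kalavasis et al. (2026) prove a deterministic $\Omega(\varepsilon^{-1/2})$ bound. We know of no earlier upper bound below the general fixed-point rate. Our algorithm combines the Hex interface walk (Gale, 1979) with the idea of sampling before walking (Aldous, 1983).

**Scope.** The valley exponent is determined when values are available. For gradients alone we obtain only the interval $[4/3,3/2]$. The min–max result uses values, and we do not claim that it is optimal.

**Organization.** Section 2 sets up the model. Sections 3 and 4 give one step and the full algorithm. Section 5 proves the lower bound, and Section 6 treats min–max problems. Section 7 lists what remains open.

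## 2 The oracle model and the valley

The letters $c,C$ denote positive universal constants.

**Assumption 2.1 (Valley search).**

- (A1) *Smoothness.* The gradient of $f:\mathbb R^2\to\mathbb R$ is $L$-Lipschitz.
- (A2) *Gap.* The *valley* $V$ is the path component of $\{f\le f(x_0)\}$ containing $x_0$, and $f(x_0)-\inf_Vf\le\Delta$.
- (A3) *Information.* A *full query* returns $f(x)$ and $\nabla f(x)$. A *gradient query* returns only $\nabla f(x)$. Queries may be placed anywhere, and only queries are counted.
- (A4) *Output.* The algorithm must return a queried point $X\in V$ with $\|\nabla f(X)\|\le\varepsilon$.

Replacing $f$ by $(L/\varepsilon^2)f(\varepsilon x/L)$, we assume $L=\varepsilon=1$ and $\Delta=q^2$.

### 2.1 Three consequences of smoothness

For use in Section 6, let the domain $\Omega$ be either $\mathbb R^2$ or $[0,N]^2$, with $N$ a power of two. Let $\Pi$ be the projection onto $\Omega$. Put $x^+=\Pi(x-\nabla f(x))$ and $\delta=\|x^+-x\|$, and call $x$ *stationary* if $\delta\le1$. On $\mathbb R^2$ this means $\|\nabla f(x)\|\le1$.

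First, since $\langle\nabla f(x),x^+-x\rangle\le-\delta^2$,

$$f\big(x+t(x^+-x)\big)\le f(x)-t\delta^2/2\qquad(0\le t\le1).\tag{2.1}$$

Until an iterate is stationary, the polygon of gradient steps therefore loses at least $1/2$ per step and at least $1/2$ per unit length.

Second, on a segment $[x,y]$,

$$f\le\max\{f(x),f(y)\}+\|x-y\|^2/8.\tag{2.2}$$

Third, $\mathbb Ef(Y)\le f(p)+\frac12\mathbb E\|Y-p\|^2$ whenever $\mathbb EY=p$. Consider a square lattice of spacing $a$, and its smallest face (vertex, edge or cell) containing $p$. Random rounding shows that this face has a vertex $v$ with

$$f(v)\le f(p)+a^2/4.\tag{2.3}$$

### 2.2 Relative values from gradients

We quote the following result with $L=1$.

**Lemma 2.2 (Li, Lemma 3.1).** *Take a polygonal path of length $\ell$ with $m$ marked points, including its ends and corners. With probability at least $1-\rho$, all differences between $f$ at a marked point and $f$ at the start can be estimated to within $\eta$ using $m+C(\ell^2/\eta)^{2/3}\log^{1/3}(2/\rho)$ gradient queries. The same holds conditionally for an adaptively chosen path.*

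**Lemma 2.3 (Reading a lattice).** *Let $z$ lie in a square of side $2^Ja$. With probability at least $1-\rho$, the differences $f(v)-f(z)$ on its lattice of spacing $a$ can all be estimated to within $a^2/4$ using $O(4^J\log^{1/3}(4^{J+1}/\rho))$ gradient queries.*

*Proof.* Let $Z_j$ be the sublattice of spacing $2^ja$. Join the four points of $Z_J$ to $z$. For $j<J$, join each point of $Z_j\setminus Z_{j+1}$ to a nearest point of $Z_{j+1}$. Level $j$ has $O(4^{J-j})$ segments, each of length at most $2^{j+1}a$.

Apply Lemma 2.2 to each with tolerance $(2/3)^ja^2/12$, dividing $\rho$ equally among all segments. The errors along any chain sum to at most $a^2/4$. Apart from the logarithm, the cost is $O(\sum_j4^{J-j}6^{2j/3})=O(4^J)$, because $6^{2/3}<4$. □

## 3 A coarse map and a fine boundary certify one step

**Lemma 3.1 (One safe step).** *Let $z\in\Omega$, and let $h,\sigma$ be powers of two with $1\le\sqrt\sigma\le h\le\sigma$. If $\Omega$ is a square, assume $\sigma\le N$. One can find a point $y$ that is stationary or satisfies $f(y)\le f(z)-\sigma/8$, together with a polygonal path from $z$ to $y$ in $\Omega$. The path stays within distance $6\sigma$ of $z$, and on it*

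$$f\le f(z)+4h^2.\tag{3.1}$$

*The cost is $O(\sigma^2/h^2+\sigma^{1/2})$ full queries, plus $O(\sigma)$ in the stationary case.*

*On $\mathbb R^2$, gradient queries achieve the same with probability $1-\rho$. In their cost, $\sigma^{1/2}$ becomes $\sigma^{2/3}$ and every term gains a factor $\log^{1/3}(2\sigma/\rho)$.*

*Proof.* Choose a square $R$ of side $4\sigma$, with corners in $\sigma\mathbb Z^2$, containing the disk of radius $\sigma$ about $z$. All estimates below are estimates of $f(\cdot)-f(z)$.

*The map.* Obtain estimates with error at most $h^2$ on $h\mathbb Z^2\cap R\cap\Omega$. Call a vertex *active* if its estimate is at most $2h^2$, and join active vertices that share a cell. By (2.3), if $f(p)\le f(z)$, then the smallest face containing $p$ has an active vertex.

Let $K$ be the component containing such a vertex for $z$. Let $U$ be the union of the closed cells in $R\cap\Omega$ that have a vertex in $K$. Then:

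1. Every $p\in U$ with $f(p)\le f(z)$ is joined to $z$ by a known path satisfying (3.1). Walk through $K$, whose values are at most $f(z)+3h^2$, and use (2.2).
2. A path in $R\cap\Omega\cap\{f\le f(z)\}$ that starts in $U$ stays in $U$. For a point $p\in U$ of the path, the active vertex of its smallest face belongs to $K$ and to every cell containing $p$. Thus $p$ is a relative interior point of the closed set $U$.

*The boundary.* Let $s$ be the power of two with $\sigma/16<s^2\le\sigma/4$. It divides $h$. Obtain estimates with error at most $\sigma/16$ on $s\mathbb Z^2\cap\partial R\cap\Omega$. If one of these points lies in $U$ and has estimate at most $-\sigma/4$, return it, using property 1. Otherwise (2.3) gives

$$f(p)>f(z)-3\sigma/8\qquad(p\in U\cap\partial R).\tag{3.2}$$

*The stationary case.* Assume (3.2). Obtain estimates with error at most $\sigma/16$ on all of $s\mathbb Z^2\cap R\cap\Omega$. Let $y_*$ minimize them within $U$. By (2.3),

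$$\inf_Uf\ge f(y_*)-3\sigma/16.$$

If the estimate at $y_*$ is at most $-\sigma/2$, start gradient descent at $y_*$. Its values are at most $f(z)-7\sigma/16$. Property 2 and (3.2) keep its polygon in $U$ and off $\partial R$.

Otherwise $\inf_Uf\ge f(z)-3\sigma/4$, and we start at $z$. Reaching $\partial R$ would lose at least $\sigma/2$ by (2.1), so the polygon again stays in $U$ and off $\partial R$.

In both cases less than $\sigma$ of descent is available. A stationary iterate appears within $2\sigma$ steps, and property 1 completes the path.

*Cost.* The three sets of estimates contain $O(\sigma^2/h^2)$, $O(\sqrt\sigma)$ and $O(\sigma)$ points. With gradients alone, use Lemma 2.3 for the first and third. For the second, apply Lemma 2.2 to a path that runs from $z$ to $\partial R$ and then around it. □

## 4 Valley search in the plane

**Theorem 4.1 (Upper bounds).** *Under Assumption 2.1 with $q\ge2$:*

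*(a) A deterministic algorithm succeeds after $O(q^{4/3})$ full queries.*

*(b) For $\rho\in(0,1/2)$, a randomized algorithm succeeds within $O(q^{3/2}\log^{1/3}(q/\rho))$ gradient queries with probability at least $1-\rho$.*

*Both return a polygonal path in $V$ from $x_0$ to the output. Neither needs to know $\Delta$.*

> **Algorithm 1: Valley search.** Take $\alpha=2/3$ for full queries and $\alpha=3/4$ for gradient queries.
>
> 1. Run $2^{21}$ gradient steps from $x_0$, returning any stationary iterate. Otherwise let $z$ be the last point and set $D=2^{20}$.
> 2. Let $h,\sigma$ be the largest powers of two with $8h^2\le D$ and $\sigma\le D^\alpha$. Apply Lemma 3.1 at $z$.
> 3. Return its point $y$ if it is stationary. Otherwise set $z\leftarrow y$ and $D\leftarrow D+\sigma/8$, and go to Step 2.

*Proof.* The bound $D\ge2^{20}$ ensures $\sqrt\sigma\le h\le\sigma$. The invariant is

$$z\in V,\qquad f(z)\le f(x_0)-D.$$

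It holds initially by (2.1). By (3.1), each new path lies in $\{f\le f(x_0)-D/2\}$, so the invariant persists. In particular, $D\le q^2$.

While $D$ passes through $[2^i,2^{i+1})$ there are $O(2^{i(1-\alpha)})$ steps. In case (a) each costs $O(2^{i/3})$. In case (b) each costs $O(2^{i/2})$, apart from the logarithm. Either way the total for this range is $O(2^{i\alpha})$. The sum over $i$ is $O(q^{2\alpha})$, which also covers the single stationary case.

In case (b), give the $t$-th step failure probability $\rho/(2t^2)$. Since $t,\sigma\le q^2$, all logarithms are $O(\log(q/\rho))$. □

On a square, the lattices eventually stop producing new queries.

**Corollary 4.2 (Descending paths on a square).** *Let $\Omega=[0,N]^2$ and $2^{20}\le\eta\le N$. From any $z$, a deterministic algorithm finds a stationary point $y$ and a polygonal path from $z$ to $y^+$ using $O(N^{4/5})$ full queries. Every point $p$ of the path satisfies*

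$$f(p)\le f(z)+\eta-r(p)/120,\tag{4.1}$$

*where $r(p)$ is the greatest distance from $z$ reached up to $p$.*

*Proof.* Run Steps 2–3 from $z$ with $\alpha=2/3$ and initial $D=\eta$. Compute $h,\sigma$ from $\min\{D,N^{6/5}\}$, and append the last segment $[y,y^+]$. During a step with parameter $D$, we have $f(p)\le f(z)+\eta-D/2$ and $r(p)\le48(D-\eta)+6\sigma+1\le60D$. This proves (4.1).

The steps with $D\le N^{6/5}$ cost $O(N^{4/5})$, as does the stationary case. All other queries lie on a fixed lattice of spacing $h\asymp N^{3/5}$, or are fine lattice points on fixed grid lines of spacing $\sigma\asymp N^{4/5}$. There are $O(N^2/h^2+N^2/\sigma^{3/2})=O(N^{4/5})$ such points, and none need be queried twice. The run terminates because $f$ is bounded on $\Omega$. □

## 5 The valley exponent is sharp

**Theorem 5.1 (Lower bound).** *For all large $q$, a randomized algorithm that solves valley search with probability at least $1/2$ needs $\Omega(q^{4/3}/\log^2q)$ full queries. This holds even under the global promise $f(x_0)-\inf_{\mathbb R^2}f\le\Delta$.*

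*Proof idea.* A corridor passes through $k^2$ gates, each with $k$ parallel lanes. Normally all lanes but one are blocked by dams. In one random gate the last lane is blocked too, and every valid output lies beside that extra dam.

The visible floor of every lane descends backward, while a narrow hidden channel descends forward. Finding a lane's dam or its channel costs about $k$ queries. Following the channel from the gate's entrance to the open lane costs about $k^2$. Each gate therefore costs about $k^2$ to inspect.

### 5.1 The gates

Let $k$ be a large integer, and set

$$w=k^2,\qquad\lambda=k^3,\qquad T=k^4,\qquad\Lambda=\log k.$$

The first three are the scales of a channel's width, a lane's width and a gate's length.

Fix a smooth $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has positive derivative in between. Put

$$\psi(t)=1-\theta(|t|),\qquad B(t)=\theta(2-|t|),\qquad\nu(t)=2\big(\sqrt{1+t^2}-1\big).$$

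For $\ell\in\{\lambda,T\}$, a *random bridge* of length $\ell$ is

$$b(x)=\frac1\Lambda\sum_{s\in\{w,2w,4w,\dots\}}\ \sum_{1\le j\le\ell/s-1}\xi_{s,j}\,s\,\psi(x/s-j),$$

with independent $\xi_{s,j}$ uniform on $[-1,1]$. It vanishes outside $[0,\ell]$ and satisfies $|b|\le2\ell/\Lambda$, $|b'|\le C$ and $|b''|\le C/w$.

Fix $0\le t<x\le3\ell/4$, and condition on the coefficients with $(j-1)s<t$. These determine $b$ on $[0,t]$. For every $y$,

$$\mathbb P(|b(x)-y|\le w)\le p_t(x):=\min\{1,\,Cw\Lambda/(x-t)\}.\tag{5.1}$$

This is trivial if $x-t<8w$. Otherwise take $s\in((x-t)/16,(x-t)/8]$ and $j$ nearest to $x/s$. That term is supported in $[t,\ell]$, and its value at $x$ is uniform on an interval of length at least $cs/\Lambda$. Setting $p_t(x)=0$ outside $(t,3\ell/4]$, we also have

$$\sum_{t\in w\mathbb Z\cap[0,\ell/2)}p_t(x)\le C\Lambda^2.\tag{5.2}$$

A gate occupies $-5aT\le x<8T$ in its own horizontal coordinate, where $a$ is a large constant. Its lanes have centers $c_i=10\lambda i$ for $1\le i\le k$. Independently for each gate, draw the following independent variables:

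- a distinguished lane $I$, uniform on $\{1,\dots,k\}$;
- offsets $o_i$ uniform on $[-\lambda,\lambda]$, and dam positions $d_i$ uniform on $[2T,3T]$;
- a bridge $b_0$ of length $T$, and bridges $b_1,\dots,b_k$ of length $\lambda$.

Writing $u=4T-x$, define

$$\gamma_i(x)=\begin{cases}b_0(x)+(c_i+o_i)\,\theta(4x/T-2),&x\le T,\\ c_i+b_i(u)+o_i\,\theta(4u/\lambda-2),&x\ge T.\end{cases}$$

Thus $\gamma_i=0$ for $x\le0$, $\gamma_i=c_i+o_i$ on $[T,4T-\lambda]$, and $\gamma_i=c_i$ for $x\ge4T$. The *tube* of $\gamma_i$ is $\{|y-\gamma_i(x)|\le w\}$.

A channel is dug in this tube with weight $e_i(x)$. We take $e_I\equiv1$, and $e_i(x)=\theta((x-d_i)/\lambda)$ for $i\ne I$. The other channels thus begin under their dams.

Choose a smooth $S$ supported on $[-4aT,6T]$ such that $0\le S\le CT$ and $|S'|,|S''|\le C$, with $S\ge T$ and $S'=4$ on $[-3aT,5T]$. Put

$$\chi(x)=\theta(2x/T-2)\,\theta(8-x/T),$$

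$$W(y)=1-\sum_i\theta(4-|y-c_i|/\lambda),\qquad P_i(y)=\theta(5-|y-c_i|/\lambda).$$

With $M=3(5a+8)k^6$, the gate contributes

$$\begin{aligned}G(x,y)={}&S(x)\Big[1-\sum_ie_i(x)\,\psi\Big(\frac{y-\gamma_i(x)}w\Big)\Big]+M\chi(x)W(y)\\&+B\Big(\frac{x+3aT}{aT}\Big)B\Big(\frac y{12T}\Big)\nu(y)+B\Big(\frac{2x-11T}{T}\Big)\sum_iP_i(y)\,\nu(y-c_i)\\&+\sum_{i\text{ dammed}}P_i(y)\Big[MB\Big(\frac{x-d_i}\lambda\Big)+B\Big(\frac{x-d_i}{a\lambda}\Big)\nu(y-c_i-o_i)\Big].\end{aligned}$$

In an *open* gate all lanes except $I$ are dammed. In a *closed* gate all lanes are dammed, and still $e_I\equiv1$. The *dam zone* of lane $i$ is $\{|x-d_i|\le2a\lambda,\ |y-c_i|\le5\lambda\}$.

We call the terms containing $\nu$ *funnels*. They supply a sideways slope where the horizontal slope changes sign. Fix $a\ge2$ so that, for large $k$, their total $x$-derivative is at most $1/4$ in absolute value.

Place $k^2$ gates consecutively to the right of $x_0=(0,0)$, and close one uniformly random gate. Define $f$ as the sum of

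- the gate terms;
- the outer wall $M\theta((|y|-11T)/\lambda)$;
- the baseline $-2x$ in the global coordinate, smoothly flattened within one unit after the last gate.

**Lemma 5.2 (Location of the solutions).** *The function $f$ is $C$-smooth and $f(x_0)-\inf f\le Ck^6$. Every point of $V$ with $\|\nabla f\|\le c$ lies in the dam zone of lane $I$ in the closed gate.*

*Proof.* The channels with positive weight are disjoint, so $G\ge0$. Hence $f(x_0)=0$, $\inf f>-M$, and $f>0$ wherever a wall or dam has its full height $M$. The Hessian is bounded because

$$M/\lambda^2=O(1),\qquad S/w^2=O(1),\qquad\gamma_i'=O(1),\qquad\gamma_i''=O(1/w),$$

and each funnel is cut off over a distance at least proportional to its height.

On $\{f\le0\}$ we have $|y|<12T$. If also $3T/2\le x\le7T$, then $|y-c_i|<4\lambda$ for some $i$, and $|x-d_i|>\lambda$ if that lane is dammed. In particular, $V$ cannot cross the closed gate.

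It remains to bound the gradient at a point of $\{f\le0\}$ in a gate, outside the exceptional zone. There are four cases.

1. *Either $x\in[-4aT,-3aT]\cup[5T,6T]$, or the point is on a dam's downstream face $\lambda<x-d_i\le2\lambda$.* The local channel is horizontal, at $y=\gamma$ say. It and its funnel have weight one. Every term is nondecreasing as $y$ moves away from $\gamma$. If $|y-\gamma|\ge1$, then $|\partial_yf|\ge\nu'(1)>1$. Otherwise $\partial_xf\le-2+C/w\le-1$.

2. *Either $x\le-4aT$ or $x\ge6T$.* Here $S=0$ and $\chi'\le0$, so $\partial_xf\le-7/4$.

3. *The point is elsewhere, and in no channel of positive weight.* Here $S'=4$, and the walls and dam faces are nondecreasing in $x$. Thus $\partial_xf\ge7/4$.

4. *The point is elsewhere, and in a channel $i$ of positive weight.* Then $e_i=1$, and the terms containing $M$ vanish. Put $\phi=\theta(|y-\gamma_i(x)|/w)$. If $\phi\in[1/4,3/4]$, then $|\partial_yf|\ge cT/w-2\ge1$. Otherwise differentiate along $(1,\gamma_i')$. Funnels occur only where $\gamma_i'=0$, so this derivative is within $1/4$ of $-2+4\phi$. Its absolute value is at least $3/4$, and $|\gamma_i'|\le C$. □

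### 5.2 The closed gate is hard to find

**Lemma 5.3 (First contact).** *Suppose a random oracle agrees with a fixed oracle outside a random set $Z$, and $\mathbb P(z\in Z)\le p(z)$ for every $z$. For any deterministic algorithm querying the random oracle,*

$$\mathbb P(\text{some query lies in }Z)\le2\,\mathbb E\sum_{\text{queries }z}p(z).$$

*Proof.* Let $z_1,z_2,\dots$ be the queries made against the fixed oracle, and put $P=\sum_jp(z_j)$. The left side is at most $\min\{1,P\}$. The actual $j$-th query is $z_j$ with probability at least $1-\sum_{i<j}p(z_i)$. The expectation is therefore at least $\int_0^P(1-t)_+\,dt\ge\frac12\min\{1,P\}$. □

*Proof of Theorem 5.1.* By averaging over its random seed, it suffices to treat a deterministic algorithm making at most $Q$ queries. Fix a gate $g$ and an integer $Q_0$.

**An oracle that ignores the distinguished lane.** Define an auxiliary oracle in which all other gates are open. In gate $g$, dam every lane. For $x>T/2$, use $e_i(x)=\theta((x-d_i)/\lambda)$ for every $i$, including $I$. For $x\le T/2$, keep the entrance channel, whose center there is $b_0$. This oracle need not come from a smooth function. What matters is that it does not depend on $I$.

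Run the algorithm against it, stopping after $Q_0$ queries in gate $g$. Define

- $Z_0$, the tube of $\gamma_I$ over $[T/2,3T/4]$;
- $Z_i$, the union of dam zone $i$ and the tube of $\gamma_i$ over $[3T/4,\,4T-\lambda/2]$.

**Following the entrance channel.** Fix $t\in w\mathbb Z\cap[0,T/2)$. Condition on everything except the coefficients of $b_0$ with $(j-1)s\ge t$. Outside the tube of $\gamma_I$ over $(t,3T/4]$, the oracle agrees with a fixed one, obtained by deleting the entrance channel beyond $t$. This tube contains $Z_0$.

Apply Lemma 5.3 with (5.1) and remove the conditioning. Summing over the at least $k^2/2$ values of $t$ and using (5.2) gives

$$\mathbb P(Z_0\text{ is hit})\le C\Lambda^2Q_0/k^2.\tag{5.3}$$

**Inspecting one lane.** Let $Q_i$ count the queries in

$$E_i=\{3T/4\le x\le4T,\ |y-b_0(x)-c_i|\le5\lambda\}.$$

Then $\sum_iQ_i\le2Q_0$. Fix $t\in w\mathbb Z\cap[0,\lambda/2)$. Condition on everything except $o_i$, $d_i$ and the coefficients of $b_i$ with $(j-1)s\ge t$.

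Enlarge $Z_i$ by extending its tube to all $x\in[3T/4,4T-t)$. Outside this subset of $E_i$, the oracle agrees with a fixed one, obtained by deleting dam $i$, its funnel and that part of channel $i$.

A fixed point with $t<u\le3\lambda/4$ lies in the enlarged set with probability at most $p_t(u)$. For $u>3\lambda/4$, the uniform variables $o_i,d_i$ give probability at most $Cw/\lambda+C\lambda/T\le C/k$. Apply Lemma 5.3 and sum over the $\Theta(k)$ values of $t$ to obtain

$$\mathbb P(Z_i\text{ is hit})\le C\Lambda^2\,\mathbb EQ_i/k.$$

The index $I$ is independent of the run and of $Z_1,\dots,Z_k$. Hence

$$\mathbb P(Z_I\text{ is hit})\le C\Lambda^2Q_0/k^2.\tag{5.4}$$

**Averaging over the gates.** Consider the run in which every gate is open. Its oracle agrees with the auxiliary oracle outside $Z_0\cup Z_I$. By (5.3)–(5.4), its first $Q_0$ queries in gate $g$ hit this set with probability at most $C\Lambda^2Q_0/k^2$.

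Closing gate $g$ changes the oracle only in dam zone $I$. By Lemma 5.2, success requires a query there, and the all-open run then makes one too. That run makes more than $Q_0$ queries in at most $Q/Q_0$ gates. Averaging over $g$ yields

$$\mathbb P(\text{success})\le\frac{Q}{k^2Q_0}+\frac{C\Lambda^2Q_0}{k^2}.$$

Choose $Q_0=\lfloor ck^2/\Lambda^2\rfloor$ so that the second term is at most $1/4$. Success probability $1/2$ then forces $Q=\Omega(k^4/\Lambda^2)$.

By Lemma 5.2, the parameter (1.1) of these instances is at most $Ck^3$. Take the largest $k$ with $Ck^3\le q$ and rescale. □

## 6 Valley paths locate a min–max point

Consider $\min_{z_1}\max_{z_2}f(z_1,z_2)$ on a square, with no convexity or concavity assumption.

**Theorem 6.1 (Planar min–max).** *Let $f$ be $L$-smooth on $[0,H]^2$, with $LH/\varepsilon\ge2$. A zero-error randomized algorithm finds $z$ with*

$$L\,\big\|\Pi\big(z+L^{-1}(-\partial_1f(z),\partial_2f(z))\big)-z\big\|\le\varepsilon$$

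*using $O\big((LH/\varepsilon)^{4/5}\log^2(LH/\varepsilon)\big)$ full queries in expectation.*

Rescale so that $L=1$, the side $N\asymp LH/\varepsilon$ is a large power of two, and it suffices to find $\|v(z)\|\le4$, where

$$v(z)=\Pi\big(z+(-\partial_1f(z),\partial_2f(z))\big)-z.$$

Let $g\asymp N^{1/5}$ be a power of two, and put $\eta=g^2$ and $n=N/g$. Triangulate the lattice of spacing $g$ with one diagonal per cell.

Apply Corollary 4.2 from a vertex $z$. Either $y^+$ lies on the top or bottom side, or the last vertical step was not clipped. In the second case $\|v(y)\|\le1$, and we stop with a solution.

In the first case, replace each open simplex visited by the path with its lowest vertex. Consecutive choices are equal or adjacent, and rounding as in (2.3) raises values by at most $\eta$. This gives a *down path* along lattice edges to the top or bottom, with

$$f(p)\le f(z)+C\eta-r(p)/120.\tag{6.1}$$

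Applying the same procedure to $-f$ gives a solution or an *up path* to the left or right side, with $f(p)\ge f(z)-C\eta+r(p)/120$. Each call is deterministic and costs $O(N^{4/5})$.

### 6.1 Random cuts decide a level

**Lemma 6.2 (One level).** *Given $\tau\in\mathbb R$, with probability at least $1-1/N$ and using $O(N^{4/5}\log N)$ queries, one finds one of the following:*

- *a solution;*
- *a top–bottom lattice path on which $f\le\tau+C\eta$;*
- *a left–right lattice path on which $f\ge\tau-C\eta$.*

*Proof.* Color a vertex *low* if $f\le\tau$, and *high* otherwise. Add a low pole outside each horizontal side and a high pole outside each vertical side. Join each pole to all vertices of its side, and join neighboring poles by four *corner edges*. The result is a triangulated quadrilateral.

Call an edge *mixed* if its ends have different colors. Each triangle has zero or two mixed edges, so the mixed edges form disjoint dual paths and cycles, called *interfaces*.

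**Cuts.** Given a mixed lattice edge $e$, take the down path from its low end and the up path from its high end, and extend them to their poles. The *label* of $e$ is this pair of poles. The two paths, $e$ and the corner edge between the poles form a closed walk, the *cut* of $e$. It *encloses* the points around which it has odd winding number.

By (6.1) and its counterpart, there is $r_0=O(\eta)$ with three properties:

- The two paths have their proper colors beyond distance $r_0$ from $e$.
- If they meet, both stay within $r_0$ of $e$ up to that meeting.
- If $e,e'$ are more than $3r_0$ apart, the down path of each avoids the up path of the other.

Suppose such distant edges $e,e'$ have the same label, say top–left. *Then the cut of one encloses the midpoint of the other.* To see this, start the paths at the edge midpoints. Perturb them into general position, with distinct ends on a slightly larger square, and close each cut along that square's top-left corner. This changes neither enclosure.

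Prolong the down path of $e'$ to infinity. It shows that $e'$ is enclosed by the cut of $e$ exactly when

$$\#\{\text{crossings of the two down paths}\}+\mathbf 1\{\text{that of }e'\text{ ends farther left}\}$$

is odd. Exchanging $e$ and $e'$ reverses this parity, which proves the claim.

**Sampling.** Maintain a list of chosen edges. Call a mixed lattice edge *live* if it is more than $3r_0$ from every chosen edge and no chosen cut encloses its midpoint. In each round, test $4n$ uniformly random lattice edges and choose the first live one, if any.

Two independent uniform live edges share a label with probability at least $1/4$. In that case choosing one eliminates the other in at least one of the two orders. A uniform choice therefore eliminates at least $1/8$ of the live edges in expectation. For this count, an edge whose calls produce a solution receives any label and eliminates every edge.

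There are at most $4n^2$ lattice edges. While at least $n$ are live, a round finds one with probability at least $1/2$. After $O(\log N)$ rounds, fewer than $n$ remain live with probability at least $1-1/N$.

**Trimming.** If the two paths of a chosen edge meet, let $u$ be the last vertex of the down path that lies on the up path. Restart the up path at $u$ and the down path at its next vertex. The edge between these two starts is the cut's *junction*. If the paths do not meet, the junction is the chosen edge. Count the corner edges as junctions too, with their evident labels.

Recolor all trimmed down paths low and all trimmed up paths high. This is consistent by the third property above. By the first two, colors and enclosures change only within $r_0$ of chosen edges. Low vertices now satisfy $f\le\tau+C\eta$, and high vertices satisfy $f\ge\tau-C\eta$. The only mixed edges of a trimmed cut are its junction and its corner edge.

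Every unenclosed mixed edge is live, near a chosen edge, or incident to a pole. There are

$$O\big(n+(r_0/g)^2\log N\big)=O(n)$$

such edges. From every junction, follow its interface in both directions for that many steps, at one query per step.

**A crossing has been exposed.** The interface entering at the top-left corner edge ends at another corner edge. Let $j$ be its first junction whose label is not top–left, and let $j'$ be the preceding junction.

If no cut encloses the stretch between them, we have followed that stretch. Its two banks join the paths of $j'$ to those of $j$. Since the labels differ, two opposite poles are joined in one color.

Otherwise some cut encloses the stretch. The interface entered that cut earlier, so the cut has label top–left and also encloses $j$. One path from $j$ leads to the bottom or right pole, which is outside the cut. It meets the cut at a vertex of its own color, again joining opposite poles.

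Finally, (2.2), applied to $f$ or $-f$, extends the vertex bounds along edges. □

### 6.2 Two crossings confine a solution

*Proof of Theorem 6.1.* The affine approximation to $f$ at the center is accurate to $N^2$. Let $\tau_0$ be its min–max value. One vertical side has $f\le\tau_0+N^2$, and one horizontal side has $f\ge\tau_0-N^2$.

Bisect this range with Lemma 6.2. After $O(\log N)$ levels, we have a solution or a level $\tau$ with both

- a top–bottom path on which $f\le\tau+C\eta$;
- a left–right path $P^+$ on which $f\ge\tau-C\eta$.

Assign trivial down paths to the two ends of the top–bottom path, and bisect along it. With $O(\log N)$ calls we find adjacent vertices whose down paths end on opposite sides. Let $z_*$ be one of them. Joining these paths gives a top–bottom path $P^-$ with

$$f(p)\le\tau+C\eta-\|p-z_*\|/120\qquad(p\in P^-).\tag{6.2}$$

We finish with a standard deformation argument. Consider the flow of the Lipschitz field $X=(v_1,-v_2)\circ\Pi$. It preserves the strip $[0,N]\times\mathbb R$. On or above the top side it never moves down, and on or below the bottom side it never moves up. Inside the square,

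$$\langle\nabla f,X\rangle\le-\|v\|^2.$$

Consequently, at every time $t$ the image of $P^-$ still meets $P^+$. Some trajectory of duration $t$ thus runs inside the square from a point $p\in P^-$ to $P^+$. By (6.2),

$$\|p-z_*\|/120+\int_0^t\|v\|^2\le2C\eta.$$

Take $t=2C\eta$. The trajectory contains a point with $\|v\|\le1$, and by Cauchy–Schwarz its length is $O(\eta)$. Since $v$ is $3$-Lipschitz, an integer point within $O(\eta)$ of $z_*$ has $\|v\|\le4$. Query all $O(\eta^2)=O(N^{4/5})$ candidates.

A trial costs $O(N^{4/5}\log^2N)$ and fails with probability $O(\log N/N)$. Success can be checked with one query, so independent repetition gives the theorem. □

## 7 What the two resolutions reveal

Table 1 compares the two search problems.

*Table 1: Query bounds in the plane. The first row is earlier work.*

| Required output | Values and gradients | Gradients only, randomized |
|---|---|---|
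| Any stationary point | $O(q)$ | $O(q^{4/3})$ |
| A stationary point in the valley | $\widetilde\Theta(q^{4/3})$ | $\widetilde\Omega(q^{4/3})$ and $\widetilde O(q^{3/2})$ |

**Why the bounds meet.** At depth $D\asymp k^6$, Algorithm 1 maps at spacing $k^3$, steps a distance $k^4$, and samples boundaries at spacing $k^2$. These are the size of a dam, the length of a gate and the width of a channel. The construction makes both terms in the first expression of (1.2) necessary.

Two questions remain.

1. **Is $3/2$ the gradient-only valley exponent?** Our lower bound grants function values, so it never charges for integration.
2. **What is the planar min–max exponent?** Each call to Corollary 4.2 follows a valley all the way to the boundary. A cut that stops earlier might be cheaper.

**Conclusion.** Part of the planar speedup over gradient descent depends on being allowed to change valleys. With values available, removing that freedom raises the exponent from $1$ to $4/3$, which is still below the exponent $2$ of gradient descent.

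## Computational assistance

This manuscript was written by a language model. Its proofs have not been machine-checked.

## References

- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
- I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 1998.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *Conference on Learning Theory*, 2020.
- X. Chen and S.-H. Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088, 2007.
- S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *Algorithmic Learning Theory*, 2023.
- D. Gale. The game of Hex and the Brouwer fixed-point theorem. *American Mathematical Monthly*, 1979.
- O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 1998.
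- M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
- A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Mathematical Programming*, 2025.
- A. Kalavasis, P. Patsilinakos, S. Skoulakis, and M. Zampetakis. CLS hardness of 2D min-max optimization with product constraints. arXiv:2610.18678, 2026.
- X. Li. Randomization beats gradient descent in the plane. Manuscript.
- W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
- S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.
- H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
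- H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
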